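# Near-Optimal Communication for Group Fair Federated Learning with Personalized or Post-Processed Models

Claude

*Autonomous unpublished manuscript*

## Abstract

How many bits must $m$ clients exchange to make their predictions fair over the whole population? We answer this up to logarithmic factors when each client chooses a randomized predictor from its own convex class. This setting includes post-processing of a shared model. We assume a bounded loss, predictions on a finite grid, boundedly overlapping groups, and a disparity that is convex and $O(1)$-Lipschitz in the group-wise distribution functions. For a fixed set of groups with known proportions, examples include the Kolmogorov–Smirnov (KS) distance and the kernel Hilbert–Schmidt independence criterion (KHSIC) with standard kernels. The network is synchronous, and local computation is exact and free.

Our protocol, `FedClock`, gets within $\varepsilon$ of the globally optimal accuracy–fairness trade-off on the training data. All clients together upload $\tilde O(\min\{\sqrt m/\varepsilon,\,1/\varepsilon^2\})$ bits, and each downloads $\tilde O(1/\varepsilon)$ bits. These costs do not depend on sample size, model size or heterogeneity. We prove that no protocol improves either bound by more than logarithmic factors, already for two-group regression under the KS distance.

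## 1 Introduction

A group of hospitals or lenders may treat demographic groups unequally even though no member can see this in its own data. Group fairness is a property of the pooled predictions, so enforcing it requires communication.

Arif et al. (2025) make this overhead a central design concern. Their method KFFL regularizes training with the KHSIC, compresses the regularizer with random features, and evaluates regression models by the KS distance. Their guarantee is stationarity up to a noise floor, under bounded client dissimilarity. This leaves a basic question open: **what is the least communication with which any method can reach the optimal trade-off?**

To isolate the cost of fairness, we study problems in which fairness is the only coupling between clients. This is the case when clients train personalized models, as in Zhang et al. (2025), and when they post-process a model that has already been trained.

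Standard methods need about $1/\varepsilon^2$ bits per client for regression, where about $1/\varepsilon$ thresholds must be controlled. Fast primal–dual methods run for $1/\varepsilon$ rounds and send a whole distribution function in each. Sampling methods send one threshold per round and run for $1/\varepsilon^2$ rounds. We obtain the fast rate and the short messages together.

Under the assumptions of Section 2, this paper contributes the following.

- **A fast rate with few bits (Theorem 1).** For convex problems coupled through vectors of bounded $\ell_1$ norm, `FedClock` converges at rate $\tilde O(1/T)$. On average it broadcasts polylogarithmically many bits per round and hears from $\tilde O(\sqrt m)$ clients.
- **Global optimality (Theorem 2).** The penalized and constrained fair learning problems are solved with $\tilde O(\min\{\sqrt m,1/\varepsilon\}/\varepsilon)$ uplink bits and $\tilde O(1/\varepsilon)$ broadcast bits. For post-processing, the output is a single global model.
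- **Matching lower bounds (Theorem 3).** For the KS distance, both costs are necessary for all randomized protocols with any number of rounds.

For comparison, $\sqrt m/\varepsilon$ is the known cost of computing one $\varepsilon$-approximate distribution function of distributed data (Huang et al., 2011). In this sense, training a predictor to be fair takes no more uplink than summarizing the predictions of a fixed one. Appendix A.1 discusses related work.

## 2 Preliminaries

Client $i\in\{1,\dots,m\}$ holds a finite set $\Xi_i$ of records and knows their weights $P(\xi)>0$. The weights sum to one over all clients. For a function $f$ of the records, write
$$P_i[f]=\sum_{\xi\in\Xi_i}P(\xi)f(\xi),\qquad \bar f=P[f]=\sum_iP_i[f].$$

Predictions $a$ lie in $\{1/N,2/N,\dots,1\}$, which may also index $N$ classes. A randomized predictor $\pi$ assigns a distribution $\pi(\cdot\mid\xi)$ to each record. Client $i$ has a private, nonempty, compact convex set $\Pi_i$ of predictors on $\Xi_i$, and $\Pi=\prod_i\Pi_i$. For example, $\Pi_i$ may consist of all mixtures of neural networks that ignore the sensitive attribute. It may also include convex local fairness constraints.

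### 2.1 Metrics for Group Fairness

Each record has losses $\ell(\xi,a)\in[0,1]$ and memberships $\chi_s(\xi)\in[0,1]$ in $K$ groups. We assume $\sum_s\chi_s(\xi)\le\omega$, where $\omega\ge1$. Define
$$R(\pi)=P\Big[\sum_a\pi(a\mid\xi)\,\ell(\xi,a)\Big],\qquad F_s(a)=P\Big[\chi_s(\xi)\sum_{a'\le a}\pi(a'\mid\xi)\Big].$$

A **disparity** is a convex function $\Delta$ of $F=(F_s(a))_{s,a}$ that is $\Lambda$-Lipschitz in the maximum norm. It suffices to have this on a convex set containing all attainable $F$, since $\Delta$ then extends to the whole space with the same constant. In the examples below, the proportions $\bar\chi_s$ are public.

- **KS distance.** The function $\max_{s,s',a}|F_s(a)/\bar\chi_s-F_{s'}(a)/\bar\chi_{s'}|$ has $\Lambda=2/\min_s\bar\chi_s$. Splitting groups by label gives equal opportunity and equalized odds.
- **Subgroup parity.** Add a group containing everyone. Then $\max_{s,a}|F_s(a)-\bar\chi_sF_{\rm all}(a)|$ has $\Lambda=2$ for any $K$.
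- **KHSIC** (Gretton et al., 2005). Suppose the groups partition the data and have feature vectors $e_s$ with $\|e_s\|\le1$ and mean $\bar e$. Let $\phi$ be the feature map of the prediction kernel. Summation by parts shows that the KHSIC $\psi$ of the joint law of prediction and group satisfies
$$\sqrt\psi=\Big\|\sum_s\sum_{a<1}F_s(a)\,\big(\phi(a+\tfrac1N)-\phi(a)\big)\otimes(e_s-\bar e)\Big\|.$$
Suppose the unit ball of the prediction RKHS has bounded total variation on $[0,1]$. This holds for the Brownian kernel and for Gaussian and Laplace kernels of fixed bandwidth. Then $\sqrt\psi$ and $\psi$ are disparities with $\Lambda=O(K)$.

### 2.2 The Fair Learning Objective

Let $\Gamma$ be convex and $\Lambda$-Lipschitz in the maximum norm, for instance $\Gamma=R+\lambda\Delta(F)$. The penalized and constrained problems are
$$\min_{\pi\in\Pi}\ \Gamma\big(R(\pi),F(\pi)\big),\tag{1}$$
$$\min_{\pi\in\Pi}\ R(\pi)\quad\text{subject to}\quad\Delta(F(\pi))\le\alpha.\tag{2}$$
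An $\varepsilon$-solution is a $\pi\in\Pi$ whose objective exceeds the optimum by at most $\varepsilon$. Problem (2) is assumed feasible, and its $\varepsilon$-solutions must also satisfy $\Delta\le\alpha+\varepsilon$.

### 2.3 The Communication Model

The server knows the objective and holds no data. Time is synchronous and clients may stay silent. Messages are self-delimiting and carry their sender and time slot. We count these bits, so timing transmits nothing for free.

The **uplink** is the number of bits sent by all clients together. A client's **downlink** is the number of bits it receives. A protocol solves a problem at a given cost if, on every instance, with probability at least $2/3$ it stays within that cost and the clients output an $\varepsilon$-solution. The notation $\tilde O$ hides factors polylogarithmic in $m,K,N,\Lambda$ and $1/\varepsilon$.

## 3 Composite Optimization with Few Bits per Round

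We first treat a more general problem. Let $r\ge1$, and suppose that

- each record has vectors $h(\xi,a)\in[0,1]^D$ of $\ell_1$ norm at most $r$, and $x^\pi(\xi)=\sum_a\pi(a\mid\xi)h(\xi,a)$;
- the server has a nonempty compact convex set $\mathcal Y\subset[0,1]^D$ of vectors of $\ell_1$ norm at most $r$, and a lower semicontinuous convex function $g:\mathcal Y\to\mathbb R$.

For public signs $\sigma_j=\pm1$, the goal is to minimize
$$J(\pi)=\max_{y\in\mathcal Y}\mathcal L(\pi,y),\qquad \mathcal L(\pi,y)=\sum_{j=1}^D\sigma_j\,\bar x^\pi_j\,y_j-g(y).\tag{3}$$

`FedClock` gives every coordinate its own clock. A coordinate with rate $p$ is synchronized after $1/p$ rounds, or earlier if too much mass has passed through it. Meanwhile, a proximal term of weight $p$ holds it near an anchor. The rates adapt to the mass, and the total mass per round is at most $2r$. Hence only $O(r)$ coordinates are synchronized per round on average. A second, slower anchor makes it enough to hear from about $\sqrt m$ clients at each synchronization.

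Let $T\ge2$ be a power of two and let $\eta>0$ be a small absolute constant. Set
$$L=\log(mDT),\qquad\delta=(mDT)^{-2},\qquad\kappa=\min\{\lceil\sqrt m\rceil,T\}+\lceil500L\rceil,\qquad q=1/\kappa.$$
Write $\lceil\cdot\rceil_\delta$ for rounding up to a multiple of $\delta$. Let $d(u,w)=u\log(u/w)-u+w$, with $d(0,w)=w$.

Each coordinate $j$ has the following state. We omit the index $j$ when it is clear.

| State | Known to | Initial value |
|---|---|---|
| rate $p$ and price $v$ | everyone | $1/(2T)$ and $\delta$ |
| forecast $\hat w$ | server | $\delta$ |
| anchor $w(\xi)$ | owner of $\xi$ | $\delta$ |
| slow anchor $c(\xi)$, one for each rate | owner of $\xi$ | $\delta$ |
| reference $\gamma_i$, one for each rate | client $i$ and server | $0$ |

The symbols $c$ and $\gamma_i$ refer to the copies for the current rate. Each coordinate divides time into its own consecutive *epochs*.

---

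**Algorithm 1** `FedClock`

For $t=1,\dots,T$:

1. **Local update.** Each client chooses its part of $\pi_t$, and the server chooses $y_t$, by solving
$$\min_{\pi\in\Pi_i}P_i\Big[\sum_j\big(\sigma_j\eta v_jx_j^\pi+p_j\,d(x_j^\pi,w_j)\big)\Big],\qquad \min_{y\in\mathcal Y}\ \eta g(y)+\sum_j\big(-\sigma_j\eta\hat w_jy_j+p_j\,d(y_j,v_j)\big).$$
Write $x_t=x^{\pi_t}$.
2. **Ticks.** For each $j$, client $i$ sends an independent $\mathrm{Poisson}(\kappa P_i[x_{t,j}])$ number of ticks labelled $j$.
3. **Clocks.** For each coordinate, let $k$ be the number of rounds so far in its current epoch. Summing over these rounds, put
$$X_i=\sum P_i[x_t],\qquad X=\sum_iX_i,\qquad Y=\sum y_t,\qquad \check Z=Y+q\cdot\#\text{ticks}.$$
If $k=1/p$, the epoch is *full*. Otherwise, if $\check Z\ge37$, it is *early*. In either case the server announces the coordinate, and the epoch is closed by Algorithm 2.

Output $\pi_{\rm out}=\frac1T\sum_t\pi_t$.

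---

**Algorithm 2** Closing an epoch

1. Put $A=(1-kp)w+p\sum x_t$ for each record, and $B=(1-kp)v+pY$.
2. If the epoch is early, put $A'=A$ and $\hat X=40\sigma$.
3. If it is full, put $A'=A^{1-q}c^{q}$ and estimate $X$ as follows.
   - Independently, client $i$ reports $\tilde X_i=\lceil X_i\rceil_\delta$ with probability $\rho_i=\min\{1,\kappa(\tilde X_i+\gamma_i)\}$.
   - Let $\zeta_i=(\tilde X_i-\gamma_i)/\rho_i$ if it reports, and $\zeta_i=0$ otherwise. Let $Q=\sum_{i:\rho_i<1}\zeta_i^2$.
   - Let $\hat X$ be $\sum_i(\gamma_i+\zeta_i)+4\sigma\eta Q$, clipped to $[-500,500]$.
4. After every $\kappa$-th full epoch of this coordinate at this rate, replace $c$ and $\gamma_i$ by the averages of $A$ and $\tilde X_i$ over those $\kappa$ epochs. All clients then send their new $\gamma_i$.
5. With $\tilde\theta=\lceil\sigma\eta(Y-kv)\rceil_\delta$, the new state is
$$w^+=A'e^{-\tilde\theta},\qquad v^+=\big\lceil Be^{\sigma\eta(\hat X-k\hat w)}\big\rceil_\delta,\qquad\hat w^+=p\hat X.$$
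6. A full epoch with $\check Z\le2$ is *quiet*, and $p^+=p/2$. Any other closed epoch is *busy*, and $p^+=\min\{1,8p\}$.
7. The server broadcasts $\tilde\theta$, $v^+$ and $p^+$.

---

**Theorem 1.** *Consider problem (3), and let $1\le M\le T$. With probability at least $1-3/M$,*
$$J(\pi_{\rm out})-\min_\Pi J=O\Big(\frac{MrL^2}{T}\Big),$$
*the server broadcasts $O(rTL)$ bits, and the uplink is $O\big(MrTL\,(\min\{\sqrt m,T\}+L)\big)$ bits.*

No smoothness of $g$ and no similarity between clients is assumed. The proof is in Appendix A.2.

## 4 Communication-Efficient Fair Learning

One prediction affects up to $N$ values of a distribution function, but it lies in only $O(\log N)$ dyadic intervals. Every threshold set is also a disjoint union of $O(\log N)$ such intervals. This puts (1) in the form (3) with small $r$.

**Theorem 2.** *In the setting of Section 2, let $\Lambda\ge1$ and $0<\varepsilon<1/2$. Problems (1) and (2) can be solved in $\tilde O(\omega\Lambda/\varepsilon)$ rounds with*
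$$\text{uplink }\ \tilde O\Big(\frac{\omega^2\Lambda}{\varepsilon}\min\Big\{\sqrt m,\frac{\omega\Lambda}{\varepsilon}\Big\}\Big)\qquad\text{and a common broadcast of }\ \tilde O\Big(\frac{\omega^2\Lambda}{\varepsilon}\Big)\text{ bits.}$$

**Corollary 1.** *If every $\Pi_i$ contains all randomized predictors, the output can be taken to be one global rule. The distribution $\pi_{\rm out}(\cdot\mid\xi)$ depends only on $\ell(\xi,\cdot)$, the memberships $\chi_s(\xi)$ and the broadcast.*

In post-processing, $\ell$ and $\chi$ are computed from the features by a shared pretrained model. Anyone who hears the broadcast can then apply the rule to new inputs. Both proofs are in Appendix A.3.

Table 1 compares costs for constant $\omega$ and $\Lambda$. Regression with a Lipschitz loss uses $N\asymp1/\varepsilon$, so all four standard methods have downlink of order at least $1/\varepsilon^2$. When $KN$ is small, cutting planes remain preferable.

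**Table 1.** Costs without logarithmic factors, where $D\asymp KN$. The first four rows are our counts for direct implementations of standard methods.

| Method | Rounds | Total uplink | Downlink per client |
|---|---|---|---|
| Exponentiated gradient | $\varepsilon^{-2}$ | $mD/\varepsilon^2$ | $D/\varepsilon^2$ |
| Sampled exponentiated gradient | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| Mirror-prox | $\varepsilon^{-1}$ | $mD/\varepsilon$ | $D/\varepsilon$ |
| Dual cutting planes | $D$ | $mD^2$ | $D^2$ |
| `FedClock` | $\varepsilon^{-1}$ | $\min\{\sqrt m/\varepsilon,\ \varepsilon^{-2}\}$ | $\varepsilon^{-1}$ |

## 5 Lower Bounds on the Communication Cost

Consider regression with absolute loss, unrestricted sets $\Pi_i$, and two disjoint groups of weights $2/3$ and $1/3$. Let $\Delta$ vanish when the two groups have the same prediction law, and let it dominate the Wasserstein distance $W_1$ between these laws.

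The KS distance qualifies. So does $4\sqrt\psi$ with the kernels $\min(a,a')$ and $\mathbb 1\{s=s'\}$, because $\sqrt\psi$ is then $2\sqrt2/9$ times the $L^2$ distance between the two distribution functions.

**Theorem 3.** *Let $m\ge2$ and let $\varepsilon$ be below an absolute constant. Suppose a protocol solves either (1) with $\Gamma=R+\Delta$, or (2) with $\alpha=0$, on all such instances with $N\le1/\varepsilon$. Then its uplink is*
$$\Omega\big(\min\{\sqrt m/\varepsilon,\ 1/\varepsilon^2\}\big),$$
*and its downlink summed over clients is $\Omega(m/\varepsilon)$. This holds with shared randomness, any number of rounds, and different messages for different clients.*

The proof is in Appendix A.4.

## 6 Conclusions

For personalized convex classes and for post-processing, Theorems 2 and 3 determine the worst-case dependence of the cost of KS parity on $m$ and $\varepsilon$, up to logarithms. One protocol attains the uplink and downlink bounds together, and it reaches the global optimum under arbitrary heterogeneity.

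**Limitations and Future Work**

We do not bound the cost of agreeing on one shared parametric model, which KFFL also pays. Our predictors are randomized and our guarantees concern the training records. Local problems are solved exactly, which may be expensive for rich classes. Every client must listen and compute in every round, even when it is silent.

The lower bounds cover the disparities of Section 5, and smoother penalties such as the Gaussian KHSIC may be cheaper. We have not optimized constants or the dependence on $\omega$ and $\Lambda$. We give no experiments or privacy guarantees.

## References

- Agarwal, Beygelzimer, Dudík, Langford, Wallach. A reductions approach to fair classification. ICML, 2018.
- Agarwal, Dudík, Wu. Fair regression: quantitative definitions and reduction-based algorithms. ICML, 2019.
- Alacaoglu, Malitsky. Stochastic variance reduction for variational inequality methods. COLT, 2022.
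- Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. STOC, 2017.
- Arif, Murugesan, Chen, Gittens. Group fair federated learning via stochastic kernel regularization. TMLR, 2025.
- Auer, Cesa-Bianchi, Freund, Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- Carmon, Jin, Sidford, Tian. Coordinate methods for matrix games. arXiv:2009.08447, 2020.
- Cummings, Ligett, Radhakrishnan, Roth, Wu. Coordination complexity: small information coordinating large populations. ITCS, 2016.
- Ghadiri, Lee, Padmanabhan, Swartworth, Woodruff, Ye. Improving the bit complexity of communication for distributed convex optimization. arXiv:2403.19146, 2024.
- Gopalan, Meka, Raghavendra, Singhal, Wigderson. The communication complexity of distributed estimation. arXiv:2511.21015, 2025.
- Gretton, Bousquet, Smola, Schölkopf. Measuring statistical dependence with Hilbert–Schmidt norms. ALT, 2005.
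- Huang, Wang, Yi, Liu. Sampling based algorithms for quantile computation in sensor networks. SIGMOD, 2011.
- Huang, Yi. The communication complexity of distributed ε-approximations. FOCS, 2014.
- Kittaneh, Manasrah. Improved Young and Heinz inequalities for matrices. J. Math. Anal. Appl., 2010.
- Luo, Rodomanov, Stich. Efficient gradient methods for distributed saddle problems. arXiv:2605.18604, 2026.
- Nemirovski. Prox-method with rate of convergence O(1/t) for variational inequalities. SIAM J. Optim., 2004.
- Rychener, Kuhn, Hu. Global group fairness in federated learning via function tracking. AISTATS, 2025.
- Woodruff, Zhang. Tight bounds for distributed functional monitoring. STOC, 2012.
- Xue, Yu. Federated fairness-aware classification under differential privacy. arXiv:2603.24392, 2026.
- Zhang, Han, Feng, Zhang, Li, Chen. FedFACT: a provable framework for controllable group-fairness calibration in federated learning. NeurIPS, 2025.
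- Zhang, Jaillet. Multi-timescale primal dual hybrid gradient with application to distributed optimization. arXiv:2506.15387, 2025.

# A Appendix

## A.1 Related Works

**Fair learning.** Convexification through randomized predictors, and the resulting game, come from Agarwal et al. (2018; 2019). The closest federated formulation is FedFACT (Zhang et al., 2025). It learns personalized classifiers under global and local constraints, exchanges full dual vectors, and has an $O(1/\sqrt T)$ in-processing rate. Arif et al. (2025) and Rychener et al. (2025) optimize kernel penalties for a shared model. Xue and Yu (2026) study the statistical cost of privacy in fair federated classification.

**Communication.** Cummings et al. (2016) coordinate separable convex programs with a broadcast nearly linear in the number of coupling constraints, sent by a coordinator who knows all the data. Ghadiri et al. (2024) prove bit bounds that grow polynomially with dimension. Luo et al. (2026) study the round complexity of distributed saddle problems. Gopalan et al. (2025) estimate bilinear payoffs of fixed distributions, without optimizing over them.

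**Borrowed ideas.** Our method builds on mirror-prox (Nemirovski, 2004). Zhang and Jaillet (2025) update dual blocks at different fixed rates using mixtures of Bregman divergences. Here the rates must follow the iterates, because the heavy coordinates are not known in advance. The slow anchor adapts ideas from variance reduction (Allen-Zhu, 2017; Carmon et al., 2020; Alacaoglu and Malitsky, 2022). The bias $4\sigma\eta Q$ plays the role of the confidence bonus of Auer et al. (2002). The uplink lower bound uses anti-concentration of sums of independent bits, in the spirit of Woodruff and Zhang (2012) and Huang and Yi (2014).

## A.2 Proof of Theorem 1

The argument has three parts.

- The anchors stay proportional to the rates, and only $O(rT)$ epochs close.
- The sampling error in a full epoch is controlled by the distance to the slow anchor.
- Each epoch contributes telescoping terms and a remainder to the duality gap. The remainders have bounded expected sum.

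Throughout, $\eta\le1/3000$, and $C$ denotes absolute constants that do not depend on $\eta$. We write $\delta'$ for nonnegative quantities of size $O(m^2T\delta)$, so that $DT\delta'=O(1)$.

**Basic facts.** The function $d$ is nonnegative and jointly convex, and
$$d(u,w)\ge\frac{(u-w)^2}{2\max(u,w)},\qquad d(u,we^s)=d(u,w)-us+w(e^s-1).\tag{4}$$
In a full epoch put $\beta=(1-q)A+qc-A'$. Then
$$d(u,A')=(1-q)d(u,A)+q\,d(u,c)-\beta,\qquad\beta\ge q(\sqrt A-\sqrt c)^2.\tag{5}$$
The identity is a direct computation. The inequality (Kittaneh and Manasrah, 2010) is the weighted AM–GM inequality $(1-2q)A+2q\sqrt{Ac}\ge A'$. In other epochs put $\beta=0$. We also use
$$(s-s')^2\le2(s+s')(\sqrt s-\sqrt{s'})^2,\qquad\big(\sqrt{P_i[A]}-\sqrt{P_i[c]}\big)^2\le P_i\big[(\sqrt A-\sqrt c)^2\big].\tag{6}$$
The second inequality follows from Cauchy–Schwarz and also holds with $P$ in place of $P_i$.

All divergences below are finite. Suppose an entry $x_j^\pi(\xi)$ or $y_j$ is not identically zero on its feasible set. Since $d(\cdot,w)$ has slope $-\infty$ at zero, induction shows that the entry and its anchors stay positive. An identically zero entry occurs only through $d(0,w)=w$.

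**The ideal run.** Call $Z=X+Y$ the *load* of the current epoch. We analyze a run in which $\check Z$ is replaced by $Z$ whenever $|\check Z-Z|>1$. In this run an epoch that stays open has $Z<38$. A round adds at most $2$, so always $Z\le40$.

Fix a coordinate and an epoch starting in a given round. The process $\exp\big(s\cdot\#\text{ticks}-\kappa X(e^s-1)\big)$ is a martingale during the epoch. Take $s=\pm1/80$ and use $e^s-1-s\le s^2$. The maximal inequality for nonnegative martingales bounds the probability of a replacement in this epoch by $2e^{-\kappa/160}$. Thus the real and ideal runs agree except with probability $2DTe^{-\kappa/160}\le1/T$. From now on we work in the ideal run.

**Lemma 1.** *At the start of every epoch, $p\ge1/(2T)$ and*
$$\bar w\le16p,\qquad v\le16p,\qquad|\hat w|\le1000p,\qquad\bar c\le40p,\qquad\sum_i\gamma_i\le41.$$
*Consequently $\bar A,\bar A',B\le56p$. At most $8rT$ epochs close in total.*

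*Proof.* An epoch at rate $1/(2T)$ cannot become full, so the rate never falls below its initial value. All the bounds hold initially because $\delta\le1/(2T)$.

A full epoch has $\bar A=pX\le40p$, $A\le1$ and $\sum_i\tilde X_i\le41$. Averaging gives the bounds on $\bar c$ and $\gamma_i$, and also $c\le1$. The bound on $\hat w^+$ follows from $|\hat X|\le500$ and $p^+\ge p/2$.

If the bounds hold at the start of an epoch, then $Z\le40$ gives $\bar A,\bar A',B\le56p$. Both exponential factors in step 5 are at most $2$. There are three cases.

- A quiet epoch has $Z\le3$. Hence $B\le3p$ and $\bar A'\le3p+40qp\le4p$. The new values $\bar w^+,v^+$ are at most $8p=16p^+$.
- After a busy epoch with $p<1/8$, they are at most $113p\le16p^+$.
- A busy epoch with $p\ge1/8$ has $Z\le16$, so it is full. Then $A',B\le1$, and the new values are at most $3\le16p^+$.

Every busy epoch has $Z>1$, and all loads sum to at most $2rT$. So at most $2rT$ epochs are busy. A busy epoch raises $\log_2p$ by at most three and a quiet one lowers it by one. Hence at most $6rT$ epochs are quiet. $\square$

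**Sampling error.** Put $\nu=\sigma\eta(\hat X-X)$, so that $|\nu|\le540\eta<1$. Let $\mathbb E'$ denote expectation conditional on everything that precedes the reports of the epoch.

**Lemma 2.** *In a full epoch, the expected number of reports is at most $82\kappa$, and*
$$\mathbb E'\nu^2\le\mathbb E'\nu+\delta',\qquad\mathbb E'\nu\le24\eta^2\bar\beta/p+\delta'.$$

*Proof.* By Lemma 1, $\sum_i\rho_i\le82\kappa$. Put
$$S=\sum_i(\gamma_i+\zeta_i-\tilde X_i),\qquad V=\mathbb E'Q=\sum_{0<\rho_i<1}\frac{(\tilde X_i-\gamma_i)^2}{\kappa(\tilde X_i+\gamma_i)}\le\frac{82}\kappa\le1.$$
Then $\mathbb E'S=0$ and $\mathbb E'S^2\le V$. Since $|\zeta_i|\le q$ when $\rho_i<1$, we also have $\mathbb E'Q^2\le V^2+q^2V\le2V$. Thus $\nu_0=\sigma\eta S+4\eta^2Q$ satisfies
$$\mathbb E'\nu_0^2\le2\eta^2V+64\eta^4V\le4\eta^2V=\mathbb E'\nu_0.$$

With $n$ reports, the unclipped estimate has absolute value at most $82+2qn$. Clipping therefore requires $n>200\kappa$, which has probability at most $e^{82(e-1)\kappa-200\kappa}\le\delta$. Without clipping, $|\nu-\nu_0|\le m\delta$, and in all cases $\nu_0=O(m)$. The first two moments of $\nu$ and $\nu_0$ thus differ by $O(m^2\delta)$.

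It remains to bound $V$. By construction,
$$|\tilde X_i-P_i[A]/p|\le\delta,\qquad|\gamma_i-P_i[c]/p|\le2T\delta.$$
Using $(\sqrt s-\sqrt{s'})^2\le|s-s'|$ together with (5) and (6),
$$V\le2q\sum_i\Big(\sqrt{\tilde X_i}-\sqrt{\gamma_i}\Big)^2\le\frac{6q}{p}P\big[(\sqrt A-\sqrt c)^2\big]+\delta'\le\frac{6\bar\beta}p+\delta'.\qquad\square$$

**The contribution of one epoch.** Let $\pi^\star$ minimize $J$, put $u=x^{\pi^\star}$, and take any $z\in\mathcal Y$. Apply first-order optimality in the local updates, together with the identity
$$(u-x)\log(x/w)=d(u,w)-d(u,x)-d(x,w).$$
This bounds $\eta[\mathcal L(\pi_t,z)-\mathcal L(\pi^\star,y_t)]$ by the sum over coordinates of
$$\begin{aligned}&\sigma\eta\big[\bar x_tz-\bar uy_t+v(\bar u-\bar x_t)-\hat w(z-y_t)\big]\\&\quad+p\,P\big[d(u,w)-d(u,x_t)-d(x_t,w)\big]+p\big[d(z,v)-d(z,y_t)-d(y_t,v)\big].\end{aligned}\tag{7}$$

For the analysis only, close every unfinished epoch at time $T$ with $A'=A$ and $\hat X=X$. Let $G$ be the sum of (7) over one epoch, and put
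$$\varphi=\sigma\eta(X-k\hat w),\qquad\theta=\sigma\eta(Y-kv).$$
The first line of (7) sums to $(z-v)\varphi-(\bar u-\hat w)\theta$. Since $kp\le1$, the values $A$ and $B$ are convex combinations of the anchors and the iterates. Convexity of $d$ gives
$$\begin{aligned}G\le{}&(z-v)\varphi-(\bar u-\hat w)\theta+P[d(u,w)-d(u,A)]\\&+d(z,v)-d(z,B)-d(\bar A,\bar w)-d(B,v).\end{aligned}$$
By (4), and because both roundings are upward,
$$\begin{aligned}P[d(u,w^+)]&\le P[d(u,A')]+\bar u\theta+\bar A'(e^{-\theta}-1)+\delta,\\d(z,v^+)&\le d(z,B)-z(\varphi+\nu)+B(e^{\varphi+\nu}-1)+\delta.\end{aligned}$$

Let $\Psi=P[d(u,w)]+d(z,v)$. Let $H=qP[d(u,c)-d(u,A)]$ in a full epoch and $H=0$ otherwise. Combining the last two displays with (5) yields
$$G\le\Psi-\Psi^++H-z\nu+\mathcal R+2\delta,\tag{8}$$
where
$$\mathcal R=-v\varphi+\hat w\theta+\bar A'(e^{-\theta}-1)+B(e^{\varphi+\nu}-1)-d(\bar A,\bar w)-d(B,v)-\bar\beta.$$
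The remainder $\mathcal R$ does not depend on $z$.

**Bounding the remainders.** Define
$$b_w=\bar A-\bar w,\quad b_v=B-v,\quad\mu=\hat w-\bar w,\quad f=\bar A-\bar A',\quad W=\frac{b_w^2+b_v^2}p+\bar\beta.$$
Then
$$\theta=\frac{\sigma\eta b_v}p,\qquad\varphi=\frac{\sigma\eta(b_w-kp\mu)}p,\qquad\hat w-\bar A'=\mu-b_w+f.$$
In a full epoch $f=\bar\beta+q(\bar A-\bar c)$ and $\bar\beta\le56p$, so (5) and (6) give $f^2\le Cp\bar\beta$. In other epochs $f=0$.

Lemma 1 gives $|\theta|\le1$ and $|\varphi+\nu|\le1$. Using $e^s\le1+s+s^2$ and (4),
$$\begin{aligned}\mathcal R&\le b_v\varphi+(\hat w-\bar A')\theta+B\nu+\bar A'\theta^2+2B\varphi^2+2B\nu^2-W/112\\&\le B\nu+112p\nu^2+C\eta\,(W+\mu^2/p)-W/112.\end{aligned}\tag{9}$$

We charge the sampling error to the current epoch:
$$\mathbb E'[B\nu]\le C\eta W+\delta',\qquad\mathbb E'[p\nu^2]\le C\eta^2W+\delta'.\tag{10}$$
For a full epoch this follows from Lemma 2, and an unfinished epoch has $\nu=0$. An early epoch has $Z\ge36$, so $\max(X,Y)\ge18$, whereas $k\bar w,kv\le16$. Therefore $\max(b_w,b_v)\ge2p$ and $W\ge4p$. Since $0\le\nu\le80\eta$ in an early epoch, (10) follows.

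We charge the forecast error to the preceding epoch. Initially $\mu=0$, and every closed epoch satisfies
$$\mathbb E'\big[(\mu^+)^2/p^+\big]\le CW+\delta'/\eta^2.\tag{11}$$
For an early epoch this holds because $|\mu^+|\le Cp$ and $W\ge4p$. For a full epoch $\bar A=pX$, so
$$\mu^+=\sigma p\nu/\eta+f+\bar A'(1-e^{-\tilde\theta}).$$
The last term has absolute value at most $C(|b_v|+p\delta)$. Now (11) follows from (10), $f^2\le Cp\bar\beta$ and $p^+\ge p/2$.

Sum (9) over all epochs, of which there are at most $DT$. Whether an epoch closes is decided before its reports, so (10) and (11) can be applied term by term. Choosing the absolute constant $\eta$ small enough gives
$$\mathbb E\sum\mathcal R\le\Big(C\eta-\frac1{112}\Big)\mathbb E\sum W+O(1)\le O(1).\tag{12}$$

**Convergence rate.** Any $x\in[0,1]^D$ with $\|x\|_1\le r$ satisfies
$$\sum_jd(x_j,\delta)\le r\log(1/\delta)+D\delta=O(rL).$$
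So the terms $\Psi-\Psi^+$ in (8) sum to at most $O(rL)$.

Next fix a coordinate and a rate. Consider the $n\le\kappa$ full epochs that use the same slow anchor $c$, and put $c'=(1-nq)c+q\sum A$. By convexity, their terms $H$ sum to at most $P[d(u,c)-d(u,c')]$. If $n=\kappa$, then $c'$ is the next slow anchor, so these sums telescope. There are $O(L)$ rates, and hence $\sum H\le O(rL^2)$.

Finally, let $E_j=-\sum\nu$, summed over the epochs of coordinate $j$. In a full epoch, Lemma 2 gives
$$\mathbb E'e^{-\nu}\le1-\mathbb E'\nu+\mathbb E'\nu^2\le1+\delta'.$$
In other epochs $\nu\ge0$. Therefore $\mathbb Ee^{E_j}\le(1+\delta')^T=O(1)$, and Jensen's inequality gives
$$\mathbb E\max_{z\in\mathcal Y}\sum_jz_jE_j\le r\log\Big(1+\sum_j\mathbb Ee^{E_j}\Big)=O(rL).$$

The function $\mathcal L$ is affine in $\pi$, and $\mathcal L(\pi^\star,y_t)\le J(\pi^\star)$. Summing (8), maximizing over $z$ and using (12), we obtain
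$$\eta T\;\mathbb E\big[J(\pi_{\rm out})-J(\pi^\star)\big]=O(rL^2).$$

**Communication.** By Lemma 1 and the rounding, every message has $O(L)$ bits, including its tags. The server sends $O(1)$ messages per closed epoch, which makes $O(rTL)$ bits.

In expectation the clients send at most $\kappa rT$ ticks and $82\kappa\cdot8rT$ reports. Step 4 runs at most $8rT/\kappa$ times and costs $m$ messages each time. If $\lceil\sqrt m\rceil\le T$, then $m/\kappa\le\kappa$. Otherwise $\kappa>T$ and step 4 never runs. The expected uplink is thus $O(\kappa rTL)$.

Apply Markov's inequality to the optimality gap and to the uplink. Adding the probability $1/T$ that the real and ideal runs differ proves the theorem. $\square$

## A.3 Proofs of Theorem 2 and Corollary 1

**The penalized problem.** Dividing by $\Lambda$, assume that $\Gamma$ is $1$-Lipschitz and that the target accuracy is $\varepsilon/\Lambda$. Let $\Phi=(R,F)\in[0,1]^{1+KN}$. Let $\lambda=(\lambda^+,\lambda^-)$ range over pairs of nonnegative vectors of total mass at most one, and define
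$$g_0(\lambda)=\max_{\Phi'\in[0,1]^{1+KN}}\big\{\langle\lambda^+-\lambda^-,\Phi'\rangle-\Gamma(\Phi')\big\}.$$
This function is continuous and convex. Subgradients of $\Gamma$ have $\ell_1$ norm at most one, so
$$\Gamma(\Phi)=\max_\lambda\big\{\langle\lambda^+-\lambda^-,\Phi\rangle-g_0(\lambda)\big\}.$$

Pad the grid to a power of two, and let $L_N=1+\lceil\log_2N\rceil$. For each $a$, partition $\{a'\le a\}$ into a family $\mathcal I(a)$ of at most $L_N$ dyadic intervals. For each group $s$, dyadic interval $I$ and sign $\sigma$, create a coordinate with
$$h_{s,I,\sigma}(\xi,a)=\chi_s(\xi)\,\mathbb 1\{a\in I\},\qquad y_{s,I,\sigma}(\lambda)=\sum_{a:\,I\in\mathcal I(a)}\lambda^\sigma_{s,a}.$$
For each sign, add one coordinate with $h=\ell$ and $y=\lambda_R^\sigma$.

All entries lie in $[0,1]$, and $D=O(KN)$. Both $\ell_1$ norms are at most $r=2+2\omega L_N$. Moreover,
$$\sum_j\sigma_j\bar x_j^\pi\,y_j(\lambda)=\langle\lambda^+-\lambda^-,\Phi(\pi)\rangle.$$
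Let $\mathcal Y$ be the image of the linear map $\lambda\mapsto y(\lambda)$. Put $g(y)=\min\{g_0(\lambda):y(\lambda)=y\}$, which is finite, convex and lower semicontinuous on $\mathcal Y$. Then $J(\pi)=\Gamma(\Phi(\pi))$. Theorem 1 with $M=9$ and $T=\tilde O(\omega\Lambda/\varepsilon)$ gives the stated costs.

**Evaluating a predictor.** To estimate a $\Lambda$-Lipschitz objective within $\varepsilon/8$, it suffices to estimate every $\bar x_j^\pi$ within $\varepsilon'=\varepsilon/(8\Lambda L_N)$. Put
$$\tau=\frac{\max\{\varepsilon'/\sqrt m,\ \varepsilon'^2\}}{C\log(D/\varepsilon)}.$$
Each client rounds each $P_i[x_j^\pi]$ randomly and without bias to an adjacent multiple of $\tau$, and sends the nonzero results. This takes at most $r/\tau$ messages in expectation, which is within the stated budget.

In each coordinate the rounding errors are independent, are bounded by $\tau$, and have total variance at most $\min\{m\tau^2,\tau\}$. For large $C$, Bernstein's inequality and a union bound give the required accuracy except with probability $\varepsilon/100$.

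**The constrained problem.** Let $R^\star$ be the value of (2). Given a level $b\in[0,1]$, minimize $\max\{R-b,\ \Delta-\alpha\}$ to accuracy $\varepsilon/8$, and estimate the value attained within $\varepsilon/8$. Accept $b$ if the estimate is at most $\varepsilon/4$.

Every $b\ge R^\star$ is accepted. Every accepted level supplies a predictor with $R\le b+3\varepsilon/8$ and $\Delta\le\alpha+3\varepsilon/8$. Starting from $b=1$, bisection finds an accepted level $b\le R^\star+\varepsilon/2$ in $O(\log(1/\varepsilon))$ calls.

Take $M=C\log(1/\varepsilon)$ in each call, and apply Markov's inequality to the total evaluation cost. The overall failure probability is below $1/3$, and the costs grow only by logarithmic factors. $\square$

**Proof of Corollary 1.** When $\Pi_i$ is unrestricted, the local update splits into one convex program per record, and the weight $P(\xi)$ cancels. Choose the minimizer of least Euclidean norm. It depends only on $h(\xi,\cdot)$, the record's anchors and public quantities. The anchors start at $\delta$ and are updated from that record's own iterates and the broadcast. The claim follows by induction on $t$. $\square$

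## A.4 Proof of Theorem 3

**The instances.** Take $N=2n$ and $l_j=(2j-1)/N$ for $j=1,\dots,n$.

- There are $k$ *informed* clients, who hold group $0$. Client $i$ has independent uniform bits $z_{i1},\dots,z_{in}$. For each $j$ it holds a record with label $l_j+z_{ij}/N$ and weight $2/(3kn)$.
- The other $m-k$ clients are *uninformed* and hold group $1$. For each $j$, each of them holds a record with label $l_j$ and weight $1/(3(m-k)n)$.

By averaging, we may fix all the protocol's random coins so that it succeeds with probability at least $2/3$ over $z$. The output of an uninformed client is then a function of what it receives. The server holds no data, so this output is also a function of the uplink transcript.

**Consequences of success.** Let $\mu_0,\mu_1$ be the label laws of the two groups, $\mu_0',\mu_1'$ their prediction laws, and $e_0,e_1$ their mean absolute errors. Put $S_j=\sum_iz_{ij}$.

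Moving mass at $l_j$ one step to the right with probability $S_j/k$ turns $\mu_1$ into $\mu_0$. Thus $W:=W_1(\mu_0,\mu_1)$ equals the difference of the two means, and exact parity is attainable with risk $W/3$.

Put $\Delta_1=W_1(\mu_0',\mu_1')$. For either problem, success implies
$$2e_0+e_1+3\Delta_1\le W+6\varepsilon.$$
The triangle inequality gives $W\le e_0+\Delta_1+e_1$. Hence $e_0+2\Delta_1\le6\varepsilon$, and so
$$W_1(\mu_0,\mu_1')\le6\varepsilon,\qquad e_1\le W+6\varepsilon.\tag{13}$$

**Downlink.** Take $k=1$ and $n=\lfloor1/(6000\varepsilon)\rfloor\ge20$. Write $z_j=z_{1j}$, $t_j=l_j+z_j/N$ and $\mathcal T=\{t_1,\dots,t_n\}$. Every grid point $a$ satisfies
$$|a-l_j|+2(l_j-a)_++2\operatorname{dist}(a,\mathcal T)\ \ge\ \frac{z_j+\mathbb 1\{a\ne t_j\}}N.\tag{14}$$
This is immediate if $a\ge t_j$. If $a<l_j$, the first two terms total at least $3/N$. In the remaining case $a=l_j$ and $z_j=1$, so the third term is at least $2/N$.

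Average (14) over the records and predictions of group $1$, and apply (13).

- The first term averages to $e_1\le W+6\varepsilon$.
- The mean of $a-l_j$ is at least $W-6\varepsilon$, so the second term averages to at most $12\varepsilon$.
- Since $\mu_0$ is supported on $\mathcal T$, the third term averages to at most $12\varepsilon$.

As $z_j/N$ averages to $W$, we obtain $\Pr(a\ne t_j)\le30\varepsilon N\le1/100$.

Let each uninformed client guess $z_j=1$ exactly when its prediction for record $j$ equals $l_j+1/N$ with probability above $1/2$. A wrong guess means that $a\ne t_j$ with probability at least $1/2$ on that record. On success, at most $1/50$ of all guesses are therefore wrong. So at least $4/5$ of these clients are *accurate*, meaning that they make at most $n/10$ wrong guesses.

Suppose the total downlink budget is at most $(m-1)n/10$. On success, at least $3/5$ of the uninformed clients receive at most $n/4$ bits. Hence at least $2/5$ of them are accurate and also receive at most $n/4$ bits.

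A fixed client has at most $2^{n/4+1}$ such transcripts, and a Hamming ball of radius $n/10$ has at most $2^{n/2}$ points. So the client has both properties with probability at most $2^{1-n/4}$. By Markov's inequality, the success probability is at most $\frac52\cdot2^{1-n/4}<2/3$, a contradiction. The total downlink is therefore $\Omega(m/\varepsilon)$.

All guesses are functions of the uplink transcript. The same count thus shows that the uplink budget exceeds $n/4=\Omega(1/\varepsilon)$.

**Uplink.** Now take
$$k=\min\big\{\lfloor m/2\rfloor,\ \lfloor(2400\varepsilon)^{-2}\rfloor\big\},\qquad n=\Big\lfloor\frac1{2400\,\varepsilon\sqrt k}\Big\rfloor\ge1.$$
If $k<10^4$, the preceding bound suffices. Assume $k\ge10^4$.

The distribution function of $\mu_0$ at $l_j$ equals $(j-S_j/k)/n$. Define
$$\hat S_j=k\big(j-n\,\mu_1'([0,l_j])\big),$$
which is a function of the uplink transcript. The distance $W_1$ is the $L^1$ distance between distribution functions. Hence (13) gives, on success,
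$$\frac1n\sum_j|\hat S_j-S_j|\le12\varepsilon nk\le\frac{\sqrt k}{200}.$$
So at least $n/2$ columns $j$ are *close*, meaning that $|\hat S_j-S_j|\le\sqrt k/100$.

Suppose the uplink budget $U$ satisfies $U+5\le kn/40$. There are at most $2^{U+1}$ transcripts within budget. Those of probability below $2^{-U-5}$ have total probability at most $1/16$. Condition on any other transcript within budget.

The inputs that produce this transcript form a product set over the informed clients. Their rows therefore remain independent, and the entropy of $z$ is at least $kn-U-5$ bits. Let $p_{ij}$ be the conditional mean of $z_{ij}$. Subadditivity of entropy and Pinsker's inequality give
$$2\sum_{i,j}\big(p_{ij}-\tfrac12\big)^2\le U+5\le kn/40.$$
Since $\operatorname{Var}S_j=k/4-\sum_i(p_{ij}-\frac12)^2$, at most $n/10$ columns have variance below $k/8$.

For a sum of independent bits with variance $V$, Fourier inversion bounds every point probability by
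$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2V\sin^2(s/2)}\,ds\le\frac1{\sqrt V}.$$
Each remaining column is therefore close with probability at most $(\sqrt k/50+1)\sqrt{8/k}<1/10$. The expected number of close columns is at most $n/5$, so the conditional success probability is at most $2/5$.

Overall, the protocol succeeds with probability at most $1/16+2/5<2/3$, a contradiction. Hence
$$U>\frac{kn}{40}-5=\Omega\Big(\frac{\sqrt k}{\varepsilon}\Big)=\Omega\Big(\min\Big\{\frac{\sqrt m}\varepsilon,\frac1{\varepsilon^2}\Big\}\Big).\qquad\square$$
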